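\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\eV}{\boldsymbol V}
\numberwithin{equation}{section}

\title{Control Functions without Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric control function approach identifies causal effects by inverting the selection equation. Without invertibility, the control is only known to lie in a set, and the approach has so far delivered bounds. This paper shows that one additional continuous instrument restores point identification. In a smooth triangular model with $p$ continuous treatments, $p$ selection unobservables and more than $p$ instruments, a generic selection equation is identified, together with the outcome distribution of every latent type at every treatment level it can be induced to choose. The selection equation is unknown and need not be monotone, injective or triangular. The outcome unobservables may have any dimension. The main maintained condition is that the outcome distribution varies nondegenerately with the latent type. For a scalar treatment, we also prove identification under explicit conditions that involve no genericity.
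\end{abstract}

\section{Introduction}

A treatment that is chosen by economic agents is rarely independent of their potential outcomes. The control function (CF) approach deals with this by conditioning on the unobservable $V$ that drives the choice. Its attraction is that the unobservables in the outcome equation may have any dimension. Its price is that $V$ must be recovered from the treatment $D$ and the instruments $Z$, so that the selection equation $D=\pi(Z,V)$ must be \emph{invertible} in $V$ (Newey, Powell and Vella, 1999; Blundell and Powell, 2003; Imbens and Newey, 2009). Economic models often fail to deliver this. If a trait raises both the benefit and the cost of an investment, agents with high and low values of the trait may invest the same amount.

Han and Kaido (2024) drop invertibility by working with a \emph{set-valued control function}, the set of values of $V$ that are compatible with $(D,Z)$, and they derive bounds on structural functions. Their framework raises a basic question: must point identification be given up along with invertibility? There are two reasons to expect so. Agents of different types who are observed at the same $(D,Z)$ cannot be told apart. Moreover, the set itself depends on $\pi$, which the distribution of $(D,Z)$ no longer determines.

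This paper shows that the answer is no when the treatment is continuous and $V$ has the same dimension as $D$. It suffices to have one more instrument than treatments. For a generic smooth selection equation, the data then determine $\pi$, the distribution of $V$, and the conditional distributions of the potential outcomes given $V$ at the treatment levels that can occur, up to a relabeling of $V$ (Theorem \ref{thm:main}). The researcher needs to know nothing about the shape of $\pi$ or the number of types that choose a given treatment. The instruments may vary in an arbitrarily small open set. Causal parameters are therefore identified whenever they would be if $V$ were observed. For a scalar treatment, we prove the same conclusion without genericity (Theorem \ref{thm:scalar}). There, monotonicity in $V$ is replaced by the condition that types who choose the same treatment trade off the instruments at different rates, together with a support condition.

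The information comes from the outcome. Its distribution given $(D,Z)=(d,z)$ is a mixture over the finitely many types who choose $d$ at $z$. With more instruments than treatments, each of these types has a direction in which $z$ can move without changing its choice. Differentiating repeatedly in that direction removes the type from the mixture. We use this to show that observationally equivalent structures must have the same directions. We then show that these directions, and the way the mixing weights change along them, determine the whole structure.

The argument requires that the outcome distribution depend on $V$ in a sufficiently rich way (Assumption \ref{as:rich}). For a scalar treatment, this holds if $V$ shifts the location of the outcome, whatever the distribution of the remaining noise. Proposition \ref{prop:fail} shows that neither this assumption nor the additional instrument can simply be dropped. Our results do not cover discrete treatments, or selection equations with more continuous unobservables than treatments.

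The paper contributes to the literature on nonparametric triangular models. Kasy (2011) shows that the existence of a single-valued control function severely limits first-stage heterogeneity. Kasy (2014) proposed to replace monotonicity in $V$ by monotonicity in the instrument, but this is not sufficient (Hoderlein, Holzmann, Kasy and Meister, 2016). Gunsilius (2019) computes bounds when heterogeneity is unrestricted. Point identification without an invertible first stage is available if the outcome equation is invertible in a scalar error (Newey and Powell, 2003; Chernozhukov and Hansen, 2005), or under an invariance restriction on the copula of the unobservables (Chernozhukov, Fern\'andez-Val, Han and W\"uthrich, 2024). Torgovitsky (2015), D'Haultf{\oe}uille and F\'evrier (2015) and Gunsilius (2023) allow discrete instruments by making both equations invertible. We invert neither equation. To our knowledge, the selection equation of this model has not previously been identified without a monotonicity or functional form restriction.

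For discrete treatments, Mogstad, Torgovitsky and Walters (2021) stress that agents may trade off multiple instruments differently. Gautier and Hoderlein (2011) and Lee and Salani\'e (2018) use several continuous instruments in selection models of a given form. Hoshino and Yanagi (2022) separate a known number of latent groups using an instrument specific to each group. Our local argument is also a result on finite mixtures. The closest work there is Kitamura and Laage (2018), who identify mixtures of regressions with independent additive errors under a non-parallel condition. Our components have no additive structure, and their number changes with $(d,z)$. Unlike Hu and Schennach (2008), we use no separate measurement of the latent variable.

The proofs borrow three classical ideas. The elimination in Lemma \ref{lem:abel} is the method of Abel (1823) for functional equations, as used in web geometry (Pereira and Pirio, 2015). The genericity proof counts Taylor coefficients, as Hilbert did for superpositions of functions, and applies multijet transversality. Assumption \ref{as:sort} is an analog of the Bolker condition of integral geometry (Guillemin and Sternberg, 1977), and Lemma \ref{lem:cont} follows the continuation strategy of support theorems such as that of Boman and Quinto (1987), without requiring analyticity.

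\section{Setup}

The outcome $Y\in\R^{d_Y}$ and the treatment $D\in\R^p$ are generated by
\begin{equation}
Y=\mu(D,U),\qquad D=\pi(Z,V).
\end{equation}
The instruments take values in a connected open set $\cZ\subseteq\R^q$, every nonempty open subset of which has positive probability. Unless stated otherwise,
\[
q>p .
\]
The \emph{type} $V$ takes values in a set $\cV\subset\R^p$ that is the closure of a bounded open set with smooth boundary. The set $\cV$ need not be connected, so $V$ may also encode a discrete unobservable with finitely many values. The variable $U$ takes values in an arbitrary Polish space. Observed covariates are conditioned on and suppressed. Smooth means $C^\infty$.

Let $Y(d)=\mu(d,U)$ and $D(z)=\pi(z,V)$. Let $\kappa(d,v)$ be the conditional law of $Y(d)$ given $V=v$, and write
\[
m_\varphi(d,v)\equiv\int\varphi\,d\kappa(d,v),\qquad \varphi\in C_c^\infty(\R^{d_Y}).
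\]
Every probability kernel $\kappa$ arises from some $\mu$ and $U$: take $U=(V,\eta)$ with $\eta$ uniform and independent of $(V,Z)$. We therefore call $\theta\equiv(\cV,f,\pi,\kappa)$ a \emph{structure}, where $f$ is the density of $V$. All four components are unknown.

Following Han and Kaido (2024), the set-valued control function is
\begin{equation}
\eV(d,z)\equiv\{v\in\cV:\pi(z,v)=d\}.
\end{equation}
We also need the row space $L(z,v)$ of the $p\times q$ matrix $\partial_z\pi(z,v)$. Its orthogonal complement consists of the changes in the instruments that leave the choice of type $v$ unchanged. When $p=1$ and $q=2$, knowing $L(z,v)$ is the same as knowing this type's marginal rate of substitution between the two instruments.

\subsection{Motivating Examples}

The functional forms below are for illustration. The researcher is not assumed to know them.

\begin{example}[Non-Monotone Choice]\label{ex:nonmono}
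An agent chooses hours of training. Each hour costs a fee $Z_1$ and requires travel time $Z_2$, which she values at her unobserved productivity $V$. Productivity also affects the return to training. Her choice is
\begin{equation}
D=b(Z_1+Z_2V,\;V),\label{eq:ex1}
\end{equation}
where $b(\cdot,v)$ is the demand curve of type $v$. Since $V$ enters both the cost and the return, $D$ may rise and fall with $V$ any number of times. The turning points move with $Z$. $\square$
\end{example}

\begin{example}[Unobserved Regimes]\label{ex:class}
Let $S$ be an unobserved regime with finitely many values, such as a technology or a selected equilibrium. Let $T\in[0,1]$ be a continuous unobservable, and suppose
\begin{equation}
D=b_S(\beta_S^\top Z,\;T).\label{eq:ex2}
\end{equation}
We identify $(S,T)$ with $V=2S+T$, so that $\cV$ is a union of disjoint intervals. Even if each $b_s$ is monotone in $T$, the set $\eV(d,z)$ may contain one point from every regime. An instrument may raise the treatment in one regime and lower it in another. $\square$
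\end{example}

\begin{example}[Simultaneous Choices]\label{ex:vector}
Let $D$ collect the quantities chosen by $p\ge2$ competing firms, and let $V$ collect their cost shocks. Each quantity depends on all shocks, and $\pi(z,\cdot)$ need not be injective. Even when it is injective, the control cannot be computed from the distribution of $(D,Z)$. Composing $\pi(z,\cdot)$ with a $z$-dependent transformation that preserves the law of $V$ leaves that distribution unchanged. Existing results remove this ambiguity by restricting the form of the system (Matzkin, 2008; Gunsilius, 2023). $\square$
\end{example}

\section{Model Prediction}

We first describe what a structure predicts for the outcome at a given $(d,z)$.

\begin{assumption}\label{as:basic}
(i) $(U,V)\perp Z$. (ii) $f$ is smooth and positive on $\cV$, and $\pi$ is smooth on $\cZ\times\R^p$. (iii) Each $m_\varphi$ is continuous on $\R^p\times\cV$ and smooth in $v$.
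\end{assumption}

\begin{definition}[Regular Pair]
A pair $(d,z)$ is \emph{regular} if every $v\in\eV(d,z)$ is an interior point of $\cV$ at which $\partial_v\pi(z,v)$ and $\partial_z\pi(z,v)$ have rank $p$, and the spaces $L(z,v)$, $v\in\eV(d,z)$, are distinct. The set $\eV(d,z)$ may be empty.
\end{definition}

\begin{assumption}\label{as:reg}
The pair $(\pi(z,v),z)$ is regular for a dense set of $(z,v)\in\cZ\times\cV$.
\end{assumption}

Assumption \ref{as:reg} is a relevance condition on the instruments. It rules out, for example, a noninvertible scalar model in which two instruments enter only through their sum. Theorem \ref{thm:main} shows that it holds for generic $\pi$.

By the implicit function theorem and the compactness of $\cV$, the regular pairs form an open set. Near a regular pair, the control function consists of finitely many smooth \emph{branches},
\[
\eV(d,z)=\{u_1(d,z),\dots,u_K(d,z)\}.
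\]
Their derivatives are $\partial_du_k=(\partial_v\pi)^{-1}$ and $\partial_zu_k=-(\partial_v\pi)^{-1}\partial_z\pi$. In particular, $u_k(d,\cdot)$ is a submersion whose derivative has row space $L(z,u_k)$. A change of variables shows that, near such a pair, the measure $B\mapsto E[\varphi(Y)1\{D\in B\}\mid Z=z]$ has density
\begin{equation}
\rho_\varphi(d,z)=\sum_{k=1}^K w_k(d,z)\,m_\varphi\big(d,u_k(d,z)\big),\qquad w_k\equiv f(u_k)\,|\det\partial_du_k| .\label{eq:mix}
\end{equation}
The left-hand side is observed. The number of branches, the branches, the weights and the functions $m_\varphi$ are all unknown.

The next assumption ensures that each branch leaves a trace in \eqref{eq:mix}. Say that the derivatives of $\kappa(d,\cdot)$ are \emph{linearly independent at $v$} if, for every $n$, the only constants $c_\alpha$ with
\begin{equation}
\sum_{|\alpha|\le n}c_\alpha\,\partial_v^\alpha m_\varphi(d,v)=0\quad\text{for all }\varphi\label{eq:dep}
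\end{equation}
are $c_\alpha=0$.

\begin{assumption}\label{as:rich}
For every $d$, the derivatives of $\kappa(d,\cdot)$ are linearly independent at a dense set of $v\in\cV$.
\end{assumption}

This is related to strong identifiability in mixture models (Chen, 1995), but it concerns one value of $v$ at a time. Distant types may have the same outcome distribution. For $p=1$, Baire's theorem and the theory of linear differential equations show that it is equivalent to the following: on no interval does $\kappa(d,\cdot)$ stay in a finite-dimensional space of measures. It fails if the treatment is exogenous.

\begin{remark}\label{rem:rich}
Two families satisfy Assumption \ref{as:rich}. In both, $g$ is smooth and $\partial_vg(d,v)$ has rank $p$ at a dense set of $v$. Fix such a $v$, and suppose \eqref{eq:dep} holds with some $c_\alpha\ne0$, $|\alpha|=n$. Then the form $\sum_{|\alpha|=n}c_\alpha(\partial_vg^\top\xi)^\alpha$ is a nonzero polynomial in $\xi$.

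First, let $\kappa(d,v)$ be the law of $g(d,v)+\varepsilon$, where $\varepsilon$ has any distribution. Then \eqref{eq:dep} reads $E[(P(\partial)\varphi)(g+\varepsilon)]=0$ for a polynomial $P$ with this leading form. Approximating $e^{i\xi^\top y}$ by test functions gives $P(i\xi)E[e^{i\xi^\top\varepsilon}]=0$. Hence $P(i\xi)$ vanishes near zero, a contradiction.

Second, let $\kappa(d,v)$ be an exponential family with natural parameter $g(d,v)$, interior to the parameter space, and sufficient statistic $\tau(y)$. Then \eqref{eq:dep} says that a polynomial with the same leading form vanishes at $\tau(y)$ almost everywhere. This is impossible if the components of $\tau$ are algebraically independent, as $(y,\log y)$ are in the gamma family. A scalar outcome can therefore suffice even when $p>1$.
\end{remark}

\section{Identification}

Two structures are \emph{observationally equivalent} if they generate the same distribution of $(Y,D,Z)$. Types can always be renamed, so we define identification as follows.

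\begin{definition}[Point Identification]\label{def:id}
A structure $\tilde\theta$ is a \emph{relabeling} of $\theta$ if there is a smooth map $\psi:\tilde\cV\to\cV$, one-to-one on the interior of $\tilde\cV$, that carries the law of $\tilde V$ to the law of $V$ and satisfies, for all $(z,\tilde v)\in\cZ\times\tilde\cV$,
\[
\tilde\pi(z,\tilde v)=\pi(z,\psi(\tilde v)),\qquad \tilde\kappa(d,\tilde v)=\kappa(d,\psi(\tilde v))\ \text{ at }d=\tilde\pi(z,\tilde v).
\]
A structure $\theta$ is \emph{point identified} in a class if every observationally equivalent member of the class is a relabeling of $\theta$.
\end{definition}

This is all that could be learned if $V$ were observed. Let $\Theta$ be the class of structures that satisfy Assumptions \ref{as:basic}--\ref{as:rich}.

To see the idea, fix $d$ and suppose that there are two branches, $u_1=z_1$ and $u_2=z_2$, with constant weights. Then $\partial_{z_1}\partial_{z_2}\rho_\varphi=0$ for every $\varphi$. A term that depends on $z_1+z_2$ does not satisfy this equation unless its own $m_\varphi$ solves a differential equation for every $\varphi$, which Assumption \ref{as:rich} forbids. The following proposition extends this observation to any number of nonlinear branches with nonconstant weights.

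\begin{proposition}\label{prop:match}
Let $\theta,\tilde\theta\in\Theta$ be observationally equivalent, and let $\cR$ be the set of pairs that are regular for both. Then $G\equiv\{(z,v):(\pi(z,v),z)\in\cR\}$ is open and dense in $\cZ\times\cV$, and likewise $\tilde G$ in $\cZ\times\tilde\cV$. There is a diffeomorphism $(z,v)\mapsto(z,\chi(z,v))$ from $G$ onto $\tilde G$ such that
\begin{equation}
\tilde\pi(z,\chi(z,v))=\pi(z,v),\qquad \tilde L(z,\chi(z,v))=L(z,v).\label{eq:match}
\end{equation}
Define on $G$
\begin{equation}
J\equiv\frac{\tilde f(\chi)\,|\det\partial_v\chi|}{f(v)},\qquad a_\varphi\equiv f(v)\big[m_\varphi(\pi,v)-J\,\tilde m_\varphi(\pi,\chi)\big].\label{eq:defa}
\end{equation}
Then
\begin{gather}
\partial_z\pi\,x=0\quad\Longrightarrow\quad\partial_z\chi\,x=0\ \text{ and }\ \partial_zJ\,x=0\qquad(x\in\R^q),\label{eq:leaf}\\
\sum_{v\in\eV(d,z)}\frac{a_\varphi(z,v)}{|\det\partial_v\pi(z,v)|}=0\qquad\text{for all }(d,z)\in\cR\text{ and all }\varphi.\label{eq:null}
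\end{gather}
\end{proposition}

Thus the number of types behind a regular observation, and their rates of substitution, are the same in both structures. Three things remain to be shown. The matching $\chi$ must not vary with $z$, it must extend across the pairs that are not regular, and the discrepancies $a_\varphi$ must vanish rather than cancel. The following rank conditions serve these purposes in turn. They concern only the true selection equation.

\begin{itemize}
\item[(R1)] For a dense set of $(z_0,v)\in\cZ\times\cV$, the constant $1$ and the minors of $\partial_v\pi(\cdot,v)$ of orders $1,\dots,p$ are linearly independent on every neighborhood of $z_0$ in $\{z:\pi(z,v)=\pi(z_0,v)\}$.
\item[(R2)] For some $n\ge0$ and every $z$, the map $v\mapsto(\partial_z^\beta\pi(z,v))_{|\beta|\le n}$ is an injective immersion on $\cV$.
\item[(R3)] At every regular pair $(d,z_0)$, if smooth functions $A_1,\dots,A_K$ satisfy
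\[
\sum_k A_k(u_k(d,z))\,|\det\partial_du_k(d,z)|=0\quad\text{for all $z$ near $z_0$},
\]
then $A_k(u_k(d,z_0))=0$ for every $k$.
\end{itemize}

For $p=1$, (R1) says that neighboring types do not rank instrument values in the same way. Condition (R2) says that distinct types respond differently to the instruments. Condition (R3) says that $K$ functions of $p$ variables cannot offset each other throughout an open set of higher dimension.

Give $C^\infty(\cZ\times\R^p,\R^p)$ the Whitney topology. A subset is \emph{residual} if it contains a countable intersection of open dense sets. Residual sets are dense. The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $q>p$.
\begin{itemize}
\item[(i)] Every $\theta\in\Theta$ whose selection equation satisfies (R1)--(R3) is point identified in $\Theta$.
\item[(ii)] There is a residual set of functions $\pi$ that satisfy Assumption \ref{as:reg} and (R1)--(R3) for every $\cV$.
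\end{itemize}
Consequently, for $\pi$ in this residual set, every structure $(\cV,f,\pi,\kappa)$ that satisfies Assumptions \ref{as:basic} and \ref{as:rich} is point identified in $\Theta$.
\end{theorem}

\begin{remark}
Genericity is required only of the true $\pi$. It is not required of $f$, of $\kappa$, or of the competing structures. Nor does it reintroduce invertibility. If $\det\partial_v\pi(z,\cdot)$ changes sign on a connected part of the interior of $\cV$, then $\pi$ and all nearby functions are noninvertible.
\end{remark}

\subsection{Explicit Conditions for a Scalar Treatment}

A generic statement does not say whether a particular model is identified. For instance, (R1) fails in Example \ref{ex:class}. For $p=1$, a global argument replaces (R1)--(R3) by conditions that can be read off an economic model.

\begin{assumption}\label{as:sort}
$p=1$, and for every $z\in\cZ$: (i) $\pi(z,V)$ has no atoms; (ii) $\partial_z\pi(z,v)\ne0$ for all $v\in\cV$; (iii) the map $v\mapsto(\pi(z,v),L(z,v))$ is an injective immersion on $\cV$.
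\end{assumption}

Here $L$ takes values in the projective space of lines. Injectivity says that two types who choose the same treatment have different rates of substitution. Immersion says that the rate of substitution has a nonzero derivative in $v$ at each turning point of $\pi(z,\cdot)$. Part (iii) holds if $\pi(z,\cdot)$ is strictly increasing with a positive derivative, as in the usual CF approach. It also holds, whatever the shape of $\pi(z,\cdot)$, if a rate of substitution is strictly increasing in $v$ with a positive derivative. Let $\Theta_1$ be the class of structures that satisfy Assumptions \ref{as:basic}, \ref{as:rich} and \ref{as:sort}.

\begin{theorem}\label{thm:scalar}
Let $q\ge2$ and $\theta\in\Theta_1$. Suppose that for every $d$ there is a $z\in\cZ$ at which $\eV(d,z)$ has at most one element. Then $\theta$ is point identified in $\Theta_1$.
\end{theorem}

The hypothesis holds if selection is invertible at a single value of the instruments. It also holds if $D(z_0)$ and $D(z_1)$ have disjoint supports for some $z_0,z_1$, which can be checked from the distribution of $(D,Z)$.

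\subsection{Causal and Counterfactual Objects}

Let $\cV_d\equiv\{v\in\cV:\pi(z,v)=d\text{ for some }z\in\cZ\}$ be the set of types who can be induced to choose $d$.

\begin{corollary}\label{cor:causal}
Under the conditions of Theorem \ref{thm:main}(i) or Theorem \ref{thm:scalar}, the following objects are point identified in the respective class.
\begin{itemize}
\item[(i)] The joint law of $\big(Y(D(z_1)),D(z_1),\dots,D(z_n)\big)$, for all $z_1,\dots,z_n\in\cZ$.
\item[(ii)] The measure $P(Y(d)\in\cdot\,,\,V\in\cV_d)$, for every $d$. If $P(V\in\cV_d)=1$, this is the law of $Y(d)$.
\end{itemize}
In particular, let $q\ge2$ and $\theta\in\Theta_1$, and suppose that
\begin{equation}
\operatorname{supp}D(z_0)\subset(-\infty,d)\quad\text{and}\quad\operatorname{supp}D(z_1)\subset(d,\infty)\quad\text{for some }z_0,z_1\in\cZ.\label{eq:support}
\end{equation}
Then the law of $Y(d)$ is point identified in $\Theta_1$.
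\end{corollary}

Condition \eqref{eq:support} is a strict form of the common support condition of Imbens and Newey (2009). Under it, the distributional and quantile structural functions at $d$ are identified without monotonicity, and so is the average structural function $\mathrm{ASF}(d)\equiv E[Y(d)]$ when it exists. Part (i) gives the shares of agents whose treatment rises and falls when a policy moves the instruments from $z_1$ to $z_2$. It also gives the average effect of the policy on each of these groups.

The next proposition shows what goes wrong without the additional instrument, or without Assumption \ref{as:rich}.

\begin{proposition}\label{prop:fail}
Let $p=1$. In each of the following cases, there are two observationally equivalent structures that satisfy Assumption \ref{as:basic}, satisfy \eqref{eq:support} at every $d$, and have different average structural functions.
\begin{itemize}
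\item[(i)] $q=1$, both satisfy Assumption \ref{as:rich}, and they have the same $(\cV,f,\pi)$.
\item[(ii)] $q=2$, both satisfy Assumption \ref{as:sort}, and $Y$ is binary.
\end{itemize}
\end{proposition}

\section{Applications of the Identification Results}

\subsection{Non-Monotone Choice and Unobserved Regimes}

In Example \ref{ex:nonmono}, the rate of substitution between travel time and the fee is $V$ itself. Agents who buy the same amount of training therefore differ in how they would respond to a lower fee combined with a longer trip. In Example \ref{ex:class}, the rate of substitution distinguishes the regimes, and the level of the treatment distinguishes agents within a regime.

\begin{corollary}\label{cor:scalar}
Suppose Assumptions \ref{as:basic} and \ref{as:rich} hold, together with one of the following.
\begin{itemize}
\item[(a)] $D$ follows \eqref{eq:ex1}, the derivative of $b$ in its first argument never vanishes, and no $D(z)$ has atoms.
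\item[(b)] $D$ follows \eqref{eq:ex2}, neither partial derivative of any $b_s$ vanishes, and the $\beta_s$ are nonzero and pairwise non-parallel.
\end{itemize}
If \eqref{eq:support} holds at some $d$, then the structure and the law of $Y(d)$ are point identified in $\Theta_1$.
\end{corollary}

The class $\Theta_1$ contains both specifications, so the researcher need not choose between them. The number of turning points in (a) and the number of regimes in (b) are identified.

\subsection{Simultaneous Choices}

Theorem \ref{thm:main} covers generic systems in Example \ref{ex:vector}, invertible or not. If the true system happens to be invertible, only (R1) needs to be checked.

\begin{corollary}\label{cor:vector}
Suppose Assumptions \ref{as:basic} and \ref{as:rich} and (R1) hold. Suppose that $\partial_v\pi$ and $\partial_z\pi$ have rank $p$ on $\cZ\times\cV$, and that each $\pi(z,\cdot)$ is injective on $\cV$. Then the structure is point identified in $\Theta$.
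\end{corollary}

The outcome thus singles out the valid control among all those that fit the distribution of $(D,Z)$. No ordering of the equations is needed, and no instrument has to be excluded from any of them.

\section{Concluding remarks}

A control function with finitely many values can be as informative as one with a single value, even when the values are unknown. What is needed is one more instrument than treatments, and an outcome whose distribution responds to the latent type. Two problems remain open. The first is identification when $V$ has more continuous components than $D$. The mixture \eqref{eq:mix} then becomes an integral, and our elimination does not terminate. The second is estimation. Our argument differentiates conditional means to an order that grows with the number of branches, and it loses force as endogeneity disappears. We have not studied the rates of convergence that this allows.

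\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abel, N. H. (1823): ``M\'ethode g\'en\'erale pour trouver des fonctions d'une seule quantit\'e variable, lorsqu'une propri\'et\'e de ces fonctions est exprim\'ee par une \'equation entre deux variables,'' in \emph{{\OE}uvres compl\`etes}, vol.~1, 1881.

Blundell, R. and J. L. Powell (2003): ``Endogeneity in nonparametric and semiparametric regression models,'' in \emph{Advances in Economics and Econometrics}, vol.~2, Cambridge University Press.

Bochnak, J., M. Coste and M.-F. Roy (1998): \emph{Real Algebraic Geometry}, Springer.

Boman, J. and E. T. Quinto (1987): ``Support theorems for real-analytic Radon transforms,'' \emph{Duke Mathematical Journal}, 55.

Chen, J. (1995): ``Optimal rate of convergence for finite mixture models,'' \emph{Annals of Statistics}, 23.

Chernozhukov, V., I. Fern\'andez-Val, S. Han and K. W\"uthrich (2024): ``Estimating causal effects of discrete and continuous treatments with binary instruments,'' arXiv:2403.05850.

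Chernozhukov, V. and C. Hansen (2005): ``An IV model of quantile treatment effects,'' \emph{Econometrica}, 73.

D'Haultf{\oe}uille, X. and P. F\'evrier (2015): ``Identification of nonseparable triangular models with discrete instruments,'' \emph{Econometrica}, 83.

Gautier, E. and S. Hoderlein (2011): ``A triangular treatment effect model with random coefficients in the selection equation,'' arXiv:1109.0362.

Golubitsky, M. and V. Guillemin (1973): \emph{Stable Mappings and Their Singularities}, Springer.

Guillemin, V. and S. Sternberg (1977): \emph{Geometric Asymptotics}, American Mathematical Society.

Gunsilius, F. (2019): ``A path-sampling method to partially identify causal effects in instrumental variable models,'' arXiv:1910.09502.

Gunsilius, F. (2023): ``A condition for the identification of multivariate models with binary instruments,'' \emph{Journal of Econometrics}, 235. With corrigendum and addendum, arXiv:2607.01429.

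Han, S. and H. Kaido (2024): ``Set-valued control functions,'' arXiv:2403.00347, revised 2026.

Hoderlein, S., H. Holzmann, M. Kasy and A. Meister (2016): ``Erratum regarding `Instrumental variables with unrestricted heterogeneity and continuous treatment','' Boston College Working Papers in Economics 896.

Hoshino, T. and T. Yanagi (2022): ``Estimating marginal treatment effects under unobserved group heterogeneity,'' \emph{Journal of Causal Inference}, 10.

Hu, Y. and S. M. Schennach (2008): ``Instrumental variable treatment of nonclassical measurement error models,'' \emph{Econometrica}, 76.

Imbens, G. W. and W. K. Newey (2009): ``Identification and estimation of triangular simultaneous equations models without additivity,'' \emph{Econometrica}, 77.

Kasy, M. (2011): ``Identification in triangular systems using control functions,'' \emph{Econometric Theory}, 27.

Kasy, M. (2014): ``Instrumental variables with unrestricted heterogeneity and continuous treatment,'' \emph{Review of Economic Studies}, 81.

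Kitamura, Y. and L. Laage (2018): ``Nonparametric analysis of finite mixtures,'' arXiv:1811.02727.

Lee, S. and B. Salani\'e (2018): ``Identifying effects of multivalued treatments,'' \emph{Econometrica}, 86.

Matzkin, R. L. (2008): ``Identification in nonparametric simultaneous equations models,'' \emph{Econometrica}, 76.

Mogstad, M., A. Torgovitsky and C. R. Walters (2021): ``The causal interpretation of two-stage least squares with multiple instrumental variables,'' \emph{American Economic Review}, 111.

Newey, W. K. and J. L. Powell (2003): ``Instrumental variable estimation of nonparametric models,'' \emph{Econometrica}, 71.

Newey, W. K., J. L. Powell and F. Vella (1999): ``Nonparametric estimation of triangular simultaneous equations models,'' \emph{Econometrica}, 67.

Pereira, J. V. and L. Pirio (2015): \emph{An Invitation to Web Geometry}, Springer.

Torgovitsky, A. (2015): ``Identification of nonseparable models using instruments with small support,'' \emph{Econometrica}, 83.

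\endgroup

\appendix

\section{Comparison with the Random Set Approach}

Han and Kaido (2024) allow discrete treatments and control variables of any dimension. Their general results impose no smoothness and do not require $V$ to be independent of $Z$. Our model is narrower in these respects, and our theorems do not imply that their bounds collapse under their assumptions.

The two approaches also use different information. Their inequalities use the fact that the control belongs to $\eV(d,z)$ at each $(d,z)$. We use the way in which the elements of $\eV(d,z)$ and their weights move with $z$. This is why we can treat the set as unknown and recover it from the data.

\section{Proofs}

\subsection{Proofs of Proposition \ref{prop:match} and Theorems \ref{thm:main} and \ref{thm:scalar}}

Throughout, $\Pi(z,v)\equiv(\pi(z,v),z)$.

\begin{proof}[Proof of Proposition \ref{prop:match}]
\emph{Step 1: density.} A pair outside $\Pi(\cZ\times\cV)$ is regular. A pair inside it is a limit of regular pairs by Assumption \ref{as:reg}. Hence the regular pairs of each structure are open and dense in $\R^p\times\cZ$, and so is $\cR$. The map $\Pi$ is a local diffeomorphism at each point of the dense set in Assumption \ref{as:reg}. Therefore $G$ is dense. It is open and consists of interior points. The same holds for $\tilde G$.

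\emph{Step 2: the two mixtures agree.} For $h\in C_c(\R^p)$, the function
\[
z\mapsto\int_\cV m_\varphi(\pi(z,v),v)\,h(\pi(z,v))f(v)\,dv
\]
is a continuous version of $E[\varphi(Y)h(D)\mid Z=z]$. It is therefore the same for both structures at every $z\in\cZ$. If $(d_0,z)\in\cR$ and $h$ is supported near $d_0$, it equals the integral of $h\,\rho_\varphi(\cdot,z)$. By continuity of $\rho_\varphi$ and $\tilde\rho_\varphi$,
\begin{equation}
\sum_{k=1}^{K}w_k\,m_\varphi(d,u_k)=\sum_{l=1}^{\tilde K}\tilde w_l\,\tilde m_\varphi(d,\tilde u_l)\qquad\text{on }\cR,\text{ for all }\varphi.\label{eq:two}
\end{equation}

\emph{Step 3: the branches match.} Write $L_k\equiv L(z,u_k)$ and $\tilde L_l\equiv\tilde L(z,\tilde u_l)$. Suppose that at some $(d,z_0)\in\cR$, one $L_k$ differs from every $\tilde L_l$. By regularity, it also differs from $L_j$ for $j\ne k$. Fix $d$ and move all other terms of \eqref{eq:two} to the right-hand side. Lemma \ref{lem:abel} then contradicts Assumption \ref{as:rich} for $\theta$. The same argument applies with the structures interchanged.

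Thus $\{L_k\}=\{\tilde L_l\}$ at every point of $\cR$, and $K=\tilde K$. These spaces are continuous and distinct within each structure. We can therefore number the branches so that $L_k=\tilde L_k$ throughout a neighborhood of any given point of $\cR$.

\emph{Step 4: the weights.} Fix $d$ and $k$. Let $X$ be a smooth vector field in $z$ with $Xu_k=0$. Then $X\tilde u_k=0$ by Step 3. Divide \eqref{eq:two} by $\tilde w_k$ and apply $X$. The term $\tilde m_\varphi(d,\tilde u_k)$ disappears. What remains expresses $X(w_k/\tilde w_k)\,m_\varphi(d,u_k)$ in the form \eqref{eq:abel}, with submersions $u_j$ and $\tilde u_j$, $j\neq k$. If $X(w_k/\tilde w_k)$ were nonzero at some point, Lemma \ref{lem:abel} would again contradict Assumption \ref{as:rich}. Hence $X(\tilde w_k/w_k)=0$.

\emph{Step 5: the map $\chi$.} By Step 3, \eqref{eq:match} defines a bijection from $G$ onto $\tilde G$. Locally $\chi(z,v)=\tilde u_k(\pi(z,v),z)$, so it is smooth, and so is its inverse by symmetry. Differentiating \eqref{eq:match} in $v$ gives $\partial_v\pi=\partial_v\tilde\pi\,\partial_v\chi$. Hence
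\[
\chi(z,u_k(d,z))=\tilde u_k(d,z),\qquad J(z,u_k(d,z))=\tilde w_k(d,z)/w_k(d,z).
\]
Any $x$ with $\partial_z\pi\,x=0$ extends locally to a vector field $X$ with $Xu_k=0$. Applying $X$ to these two identities gives \eqref{eq:leaf}. Substituting them into \eqref{eq:two} gives \eqref{eq:null}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\tilde\theta\in\Theta$ be observationally equivalent to $\theta$, and apply Proposition \ref{prop:match}.

\emph{Step 1: $\chi$ is locally independent of $z$.} Take $(z_0,v_0)\in G$ in the dense set of (R1). Since $\partial_z\pi$ has rank $p$, we may use $d=\pi(z,v)$, $v$ and $q-p$ components of $z$ as local coordinates. By \eqref{eq:leaf}, $\chi$ and $J$ depend only on $(d,v)$. Write $\chi(z,v)=H(\pi(z,v),v)$. Then
\[
\partial_v\chi=H_v+H_d\,\partial_v\pi .
\]
Fix $v=v_0$, and let $z$ vary near $z_0$ subject to $\pi(z,v_0)=\pi(z_0,v_0)$. Along this set, $H_v$, $H_d$, $\chi$ and $J$ are constant. By \eqref{eq:defa} and continuity, $\det(H_v+H_d\,\partial_v\pi)$ is constant as well.

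Apply the Cauchy--Binet formula to the product of $(H_v\ \ H_d)$ and $\binom{I}{A}$. It shows that $A\mapsto\det(H_v+H_dA)$ is a linear combination of $1$ and the minors of $A$. By (R1), the coefficients of the minors vanish, so this polynomial is constant. Its derivative at $A=\partial_v\pi(z_0,v_0)$ in a direction $\Delta$ is $\det(B)\operatorname{tr}(B^{-1}H_d\Delta)$, where $B=\partial_v\chi(z_0,v_0)$ is invertible. Since this is zero for every $\Delta$, we have $H_d=0$. Thus $\partial_z\chi(z_0,v_0)=0$. By density, $\partial_z\chi=0$ on $G$.

\emph{Step 2: a global map.} Let $E(z,v)\equiv(\partial_z^\beta\pi(z,v))_{|\beta|\le n}$, with $n$ as in (R2), and define $\tilde E$ likewise. Since $\chi$ is locally independent of $z$, differentiating \eqref{eq:match} in $z$ gives $\tilde E(z,\chi(z,v))=E(z,v)$ on $G$. Lemma \ref{lem:extend} yields a smooth map $\psi:\cZ\times\tilde\cV\to\cV$ with $E(z,\psi(z,\tilde v))=\tilde E(z,\tilde v)$. On $\tilde G$ it inverts $\chi$, so $\partial_z\psi=0$ there, and hence everywhere. Since $\cZ$ is connected, $\psi$ depends only on $\tilde v$. In particular,
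\begin{equation}
\tilde\pi(z,\tilde v)=\pi(z,\psi(\tilde v))\quad\text{on }\cZ\times\tilde\cV.\label{eq:samepi}
\end{equation}

\emph{Step 3: outcomes.} Fix $(d,z_0)\in\cR$. By Step 1, $\chi$ and $J$ are locally functions of $v$ alone. Thus $a_\varphi(z,u_k(d,z))=A_k(u_k(d,z))$ near $z_0$ for smooth functions $A_k$. By \eqref{eq:null} and (R3), $a_\varphi=0$ on $G$ for every $\varphi$. That is, $\kappa(\pi,v)=J\,\tilde\kappa(\pi,\chi)$. Both kernels have total mass one, so $J=1$ and the kernels agree on $G$. By continuity, on all of $\cZ\times\tilde\cV$,
\begin{equation}
\tilde\kappa(\tilde\pi(z,\tilde v),\tilde v)=\kappa(\tilde\pi(z,\tilde v),\psi(\tilde v)),\qquad \tilde f(\tilde v)=f(\psi(\tilde v))\,|\det\partial\psi(\tilde v)|.\label{eq:samef}
\end{equation}

\emph{Step 4: $\psi$ is a relabeling.} Since $\tilde f>0$, $\psi$ is a local diffeomorphism on the interior of $\tilde\cV$. Suppose two interior points had the same image. Then every $\tilde v$ near the first would share its image with a point near the second. By \eqref{eq:samepi}, these two types would have the same $\tilde\pi$ and $\tilde L$ at every $z$, so $(z,\tilde v)\notin\tilde G$. This contradicts the density of $\tilde G$. Hence $\psi$ is one-to-one on the interior.

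By \eqref{eq:samef}, $\psi$ carries the law of $\tilde V$ to the restriction of the law of $V$ to an open set. This restriction has mass one, so it is the law of $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
The $r$-jet of $\pi$ at a point consists of the point and the Taylor polynomial of degree $r$ there. We use the multijet transversality theorem (Golubitsky and Guillemin, 1973, Chapter II, Theorem 4.13). It states that, for any submanifold of the space of $K$-tuples of $r$-jets at distinct points, the maps whose $K$-fold $r$-jet is transverse to it form a residual set. We also use that a semialgebraic set is a finite union of submanifolds, and that its projections are semialgebraic and of no larger dimension (Bochnak, Coste and Roy, 1998, Chapter 2). Together these give the following.

\begin{itemize}
\item[(T)] Let $W$ be a semialgebraic set of $K$-tuples of $r$-jets, of codimension at least $c$. For a residual set of $\pi$, the $K$-tuples of distinct points of $\cZ\times\R^p$ at which the jets of $\pi$ lie in $W$ form a finite union of manifolds of dimension at most $K(p+q)-c$. There are none if this number is negative.
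\end{itemize}
We apply (T) countably many times, to sets $W$ that do not depend on $\cV$. Let $N_n\equiv\binom{n+q}{q}$.

\emph{Assumption \ref{as:reg}.} The condition that $\partial_v\pi$ or $\partial_z\pi$ has rank below $p$ has positive codimension. For generic $\pi$, it holds only on a null set $\mathcal N$. Next consider two points with the same $z$, the same value of $\pi$, and matrices $\partial_z\pi$ whose $2p$ rows span at most $p$ dimensions. Since $q>p$, these conditions have codimension at least $q+p+1$. Generically, such pairs of points form a set of dimension at most $p+q-1$.

A pair $(d,z)$ that is not regular is the image under $\Pi$ of one of these points, of a point of $\mathcal N$, or of a point of $\cZ\times\partial\cV$. These images are null. As $\Pi$ is a local diffeomorphism off $\mathcal N$, their preimage is null too. Assumption \ref{as:reg} follows.

\emph{Condition (R1).} The constant $1$ and the minors are linearly independent polynomials in a matrix $A$. Let $M$ be their number. Choose $M$ matrices at which their values form a nonsingular array, and a polynomial curve $A(t)$ through these matrices. Along the curve, they become linearly independent polynomials in $t$, of degree at most some $n$.

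Let $W$ be the set of $(n+1)$-jets at points $(z_0,v)$ such that $\partial_z\pi$ has rank $p$, and the $n$-jets at $z_0$ of the $M$ functions in (R1), restricted to the level set in (R1), are linearly dependent. This set is semialgebraic. The Taylor coefficients of $\pi(\cdot,v)$ and those of $\partial_v\pi(\cdot,v)$ are separate coordinates. Given the former, dependence is an algebraic condition on the latter. It fails for $\partial_v\pi(z,v)=A(t(z-z_0))$, where $t(\cdot)$ is a linear function that does not vanish on the tangent space of the level set. By Fubini's theorem $W$ is null, so it has positive codimension. By (T), (R1) holds generically.

\emph{Condition (R2).} The map in (R2) takes values in $\R^{pN_n}$. Equality of its values at two points has codimension $pN_n$. The condition that its $pN_n\times p$ derivative in $v$ has rank below $p$ has codimension $pN_n-p+1$. Both exceed $2(p+q)$ for large $n$, so generically neither occurs.

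\emph{Condition (R3).} Fix $K\ge1$. Since $q>p$, we can choose $n$ with
\begin{equation}
N_n-K\tbinom{n+p}{p}>K(p+q).\label{eq:count}
\end{equation}
Let $\Omega$ be the set of $K$-tuples of $(n+1)$-jets with $\partial_v\pi$ invertible. Denote their base points by $(z_k,v_k)$ and their values by $d_k$. Passing to the $(n+1)$-jets of the local inverses $u_k(d,z)$ is a rational change of coordinates on $\Omega$, with a rational inverse. In the new coordinates, the Taylor coefficients in $z$ of $u_k(d_k,\cdot)$ and of $\partial_du_k(d_k,\cdot)$, for $k=1,\dots,K$, form separate blocks.

Let $A_1,\dots,A_K$ range over polynomials of degree at most $n$ in $p$ variables, with $A_1(0)\ne0$. They have $K\binom{n+p}{p}$ coefficients. Consider the $N_n$ equations
\begin{equation}
\sum_{k=1}^KA_k\big(u_k(d_k,z_k+h)-v_k\big)\det\partial_du_k(d_k,z_k+h)=O(|h|^{n+1}).\label{eq:jet}
\end{equation}
Multiply the first column of $\partial_du_1(d_1,z_1+h)$ by $1+\epsilon P(h)$, where $P$ is a polynomial of degree at most $n$, and leave the other blocks unchanged. Up to order $n$, the derivative in $\epsilon$ of the left-hand side is $P(h)$ times the first summand. That summand is nonzero at $h=0$, so the derivative ranges over all $n$-jets as $P$ varies.

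The equations \eqref{eq:jet} therefore have full rank, and their solutions form a semialgebraic manifold of codimension $N_n$. By \eqref{eq:count}, its projection $W$ on $\Omega$ has codimension greater than $K(p+q)$. By (T), the jets of a generic $\pi$ avoid $W$, for every $K$.

If (R3) failed, we could renumber the branches so that the first function is nonzero at $u_1(d,z_0)$, absorb the signs of the determinants into the functions, and take Taylor polynomials. This would give a point of $W$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
Under Assumption \ref{as:sort}, $(d,z)$ is regular unless $\eV(d,z)$ contains a boundary point or a zero of $\partial_v\pi$. For fixed $z$, Sard's theorem shows that almost every $d$ gives a regular pair. Since $\pi(z,V)$ has no atoms, $\partial_v\pi(z,\cdot)\ne0$ on an open dense subset of $\cV$. Hence Assumption \ref{as:reg} holds, and $\Theta_1\subset\Theta$.

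For fixed $d$, the set $\Sigma_d\equiv\{(z,v)\in\cZ\times\cV:\pi(z,v)=d\}$ is a $q$-dimensional manifold with boundary. The critical points of its projection on $\cZ$ are the zeros of $\partial_v\pi$. By Sard's theorem again, $(d,z)$ is regular for almost every $z$.

Let $\tilde\theta\in\Theta_1$ be observationally equivalent to $\theta$. Apply Proposition \ref{prop:match}, and then Lemma \ref{lem:extend} in both directions with $E=(\pi,L)$ and $\tilde E=(\tilde\pi,\tilde L)$. It follows that $\chi$ extends to a smooth map on $\cZ\times\cV$, and that each $\chi(z,\cdot)$ is a diffeomorphism from $\cV$ onto $\tilde\cV$. By \eqref{eq:defa}, $J$ extends smoothly and $a_\varphi$ continuously. Since the kernel of $\partial_z\pi$ varies continuously, \eqref{eq:leaf} holds on all of $\cZ\times\cV$.

Fix $d$ and $\varphi$. Near any point of $\Sigma_d$, we may use $v$ and $q-1$ components of $z$ as coordinates. By \eqref{eq:leaf}, the restriction of $a_\varphi$ to $\Sigma_d$ is locally a function of $v$ alone. It satisfies \eqref{eq:null} for almost every $z$. Lemma \ref{lem:cont} gives $a_\varphi=0$ on $\Sigma_d$.

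Since $d$ and $\varphi$ are arbitrary, $\kappa(\pi,v)=J\,\tilde\kappa(\pi,\chi)$ everywhere. Comparing total masses gives $J=1$. Thus each $\chi(z,\cdot)$ is a diffeomorphism that carries the law of $V$ to that of $\tilde V$. Both supports are finite unions of intervals, with positive densities. Such a diffeomorphism is determined by how it pairs the intervals and by its orientation on each, so there are finitely many of them. By continuity and the connectedness of $\cZ$, $\chi$ does not depend on $z$. Its inverse is the required map $\psi$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:abel}
Fix $d$. Let $u,s_1,\dots,s_I$ be smooth submersions from a neighborhood of $z_0\in\R^q$ to $\R^p$, with $u$ taking values in $\cV$. Suppose $\ker\partial u(z_0)\ne\ker\partial s_i(z_0)$ for every $i$. Suppose that, for every $\varphi$,
\begin{equation}
c(z)\,m_\varphi(d,u(z))=\sum_{i=1}^Ib_i(z)^\top g_{i,\varphi}(s_i(z))\label{eq:abel}
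\end{equation}
on this neighborhood. Here all functions are smooth, $b_i$ and $g_{i,\varphi}$ are vector-valued, $c$ and $b_i$ do not depend on $\varphi$, and $c(z_0)\ne0$. Then the derivatives of $\kappa(d,\cdot)$ are linearly dependent at every point of a nonempty open set.
\end{lemma}

\begin{proof}
The kernels have the same dimension. So on a small neighborhood of $z_0$ on which $c\ne0$, there are smooth vector fields $X_i$ with $X_is_i=0$ and $X_iu\ne0$ everywhere. Consider identities, valid for all $\varphi$ on a nonempty open subset $O$ of this neighborhood, of the form
\begin{equation}
\sum_{|\alpha|\le n}c_\alpha(z)\,(\partial_v^\alpha m_\varphi)(d,u(z))=\sum_{i=1}^{j}b_i(z)^\top g_{i,\varphi}(s_i(z)).\label{eq:abel2}
\end{equation}
We require that $c_\alpha$ and $b_i$ be smooth and free of $\varphi$, and that the leading form $\sum_{|\alpha|=n}c_\alpha(z)\xi^\alpha$ be nonzero at each $z\in O$. Equation \eqref{eq:abel} is such an identity with $j=I$. We show how to reduce $j$ by one.

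Put $X=X_j$ and $b=b_j$. Let $r\ge0$ be the largest integer such that $b,Xb,\dots,X^{r-1}b$ are linearly independent at some point of $O$. It is at most the length of the vector $b$. Shrink $O$ to a neighborhood of that point on which they remain independent. By maximality and Cramer's rule, $X^rb=\sum_{l<r}\gamma_lX^lb$ with smooth coefficients $\gamma_l$.

Apply $P\equiv X^r-\sum_{l<r}\gamma_lX^l$ to \eqref{eq:abel2}. Since $Xs_j=0$, the $j$th term on the right becomes $(Pb)^\top g_{j,\varphi}(s_j)=0$. By the chain rule, each other term on the right keeps its form, with longer vectors. On the left, the order becomes $n+r$, and the leading form is multiplied by the nonzero polynomial $(\xi^\top Xu)^r$.

After $I$ steps, the right-hand side is zero. This gives a nontrivial relation \eqref{eq:dep} at each point of $u(O)$, which is open because $u$ is a submersion.
\end{proof}

\begin{lemma}\label{lem:extend}
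Let $E$ and $\tilde E$ be smooth maps from $\cZ\times\cV$ and $\cZ\times\tilde\cV$ into a manifold. Suppose that each $E(z,\cdot)$ is an injective immersion, and that $\tilde E(z,\tilde v)\in E(z,\cV)$ for a dense set of $(z,\tilde v)$. Then there is a unique map $\psi:\cZ\times\tilde\cV\to\cV$ with $E(z,\psi(z,\tilde v))=\tilde E(z,\tilde v)$, and it is smooth.
\end{lemma}

\begin{proof}
Existence follows by taking limits in the compact set $\cV$. Uniqueness follows from injectivity. The graph of $\psi$ is closed and $\cV$ is compact, so $\psi$ is continuous. Near a given point, choose $p$ local coordinates $\Lambda$ on the target such that $(z,v)\mapsto(z,\Lambda E(z,v))$ has an invertible derivative. At a boundary point, first extend $E$ smoothly. Then $(z,\psi)$ is the composition of the local inverse of this map with $(z,\Lambda\tilde E)$, so it is smooth.
\end{proof}

\begin{lemma}\label{lem:cont}
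Suppose $q\ge2$ and Assumptions \ref{as:basic} and \ref{as:sort} hold. Fix $d$. Let $a:\Sigma_d\to\R$ be continuous and, near each point of $\Sigma_d$, a function of $v$ alone. Suppose
\begin{equation}
\sum_{v\in\eV(d,z)}\frac{a(z,v)}{|\partial_v\pi(z,v)|}=0\quad\text{for almost every }z\in\cZ.\label{eq:null1}
\end{equation}
If $\eV(d,z_0)$ has at most one element for some $z_0\in\cZ$, then $a=0$.
\end{lemma}

\begin{proof}
Let $H_v\equiv\{z:\pi(z,v)=d\}$, and let $C\equiv\{(z,v)\in\Sigma_d:\partial_v\pi=0\}$ be the set of turning points. At a point of $C$, the immersion condition says that $\partial_z\pi$ and $\partial_z\partial_v\pi$ are linearly independent. Hence $C$ is a hypersurface in $\Sigma_d$, and the projections of both $\Sigma_d$ and $C$ on $\cV$ are open maps.

Let $\sigma_v$ be surface measure on $H_v$ divided by $|\partial_z\pi|$. In a chart that solves for $z_1$, the measure $\sigma_v(dz)\,dv$ on $\Sigma_d$ is $dz_2\cdots dz_q\,dv/|\partial_{z_1}\pi|$. It gives no mass to $C$. Off $C$, using $z$ as the coordinate turns it into $dz/|\partial_v\pi|$. So \eqref{eq:null1} implies
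\begin{equation}
\int_\cV\int_{H_v\cap B}a(z,v)\,\sigma_v(dz)\,dv=0\label{eq:weak}
\end{equation}
for every Borel set $B$ with compact closure in $\cZ$.

\emph{Step 1: $a$ vanishes near $C$.} Suppose $a(z^*,v^*)\ne0$ at a point of $C$. We may assume that it is positive. Choose a relatively open neighborhood $W$ of $v^*$ such that $a$ is bounded below by a positive constant for $v\in W$ and $z$ near $z^*$. Let $\nu$ be the unit vector along $\partial_z\pi(z^*,v^*)$. Apply \eqref{eq:weak} to the thin convex set
\[
B_\epsilon\equiv\{z:|z-z^*|<\epsilon,\ |\nu^\top(z-z^*)|<M\epsilon^2\}.
\]

Since $\partial_v\pi(z^*,v^*)=0$, for $|z-z^*|\le\epsilon$ and $|v-v^*|\le\epsilon$ we have
\[
\pi(z,v)-d=|\partial_z\pi(z^*,v^*)|\,\nu^\top(z-z^*)+O(\epsilon^2).
\]
Fix $M$ large. For small $\epsilon$ and each such $v$, the intermediate value theorem shows that the projection of $H_v\cap B_\epsilon$ along $\nu$ contains a $(q-1)$-dimensional ball of radius $\epsilon/2$. These $v$ fill an interval in $\cV$ of length at least $\epsilon$. The types in $W$ therefore contribute at least a positive multiple of $\epsilon^q$ to \eqref{eq:weak}.

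A type outside $W$ contributes only if it lies in
\[
F_\epsilon\equiv\{v\in\cV\setminus W:|\pi(z^*,v)-d|\le M'\epsilon\},
\]
where $M'$ bounds $|\partial_z\pi|$ near $z^*$. As $\epsilon\downarrow0$, these compact sets decrease to $\eV(d,z^*)\setminus W$. This set is null by Assumption \ref{as:sort}(i), so the length of $F_\epsilon$ tends to zero. On this set, $\partial_z\pi(z^*,v)$ is not parallel to $\nu$, by Assumption \ref{as:sort}(iii).

By compactness, there is then a $c>0$ with the following property. For small $\epsilon$ and each $v\in F_\epsilon$, some unit vector $x\perp\nu$ satisfies $\partial_z\pi(z,v)\,x\ge c$ on $B_\epsilon$. Thus $H_v\cap B_\epsilon$ is a graph over part of the projection of $B_\epsilon$ along $x$. That projection has volume $O(\epsilon^{q-2}\epsilon^2)$, so $\sigma_v(B_\epsilon)=O(\epsilon^q)$ uniformly in $v\in F_\epsilon$. The types outside $W$ therefore contribute $o(\epsilon^q)$, which contradicts \eqref{eq:weak}.

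Hence $a=0$ on $C$. Since $a$ is locally a function of $v$ and the projection of $C$ on $\cV$ is open, $a$ vanishes on a neighborhood of $C$ in $\Sigma_d$.

\emph{Step 2: a single type cannot be an exception.} Let $N$ be the open set of points $z^*\in\cZ$ such that $a(z,v)=0$ for all $(z,v)\in\Sigma_d$ with $z$ near $z^*$. Suppose that $a$ vanishes near $(z^*,v)$ for all $v\in\eV(d,z^*)$, with at most one exception $v^*$. We claim that $z^*\in N$.

If there is no exception, this follows from the compactness of $\cV$. By Step 1, a turning point cannot be an exception. Otherwise $\partial_v\pi(z^*,v^*)\ne0$, and the projection on $\cZ$ maps a neighborhood of $(z^*,v^*)$ in $\Sigma_d$ diffeomorphically onto its image. By compactness, for $z$ near $z^*$, every point over $z$ at which $a\ne0$ lies in this neighborhood. So \eqref{eq:null1} has at most one nonzero term, and that term vanishes for almost every $z$. Continuity proves the claim. In particular, $z_0\in N$.

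\emph{Step 3: continuation.} Suppose $N\ne\cZ$. Since $\cZ$ is connected, $N$ has a boundary point in $\cZ$. Take a point of $N$ close enough to it, and let $B$ be the largest open ball in $N$ centered at that point. The boundary of $B$ then contains a point $z^*\in\cZ\setminus N$. Let $\nu$ be the normal to $B$ at $z^*$.

Let $v\in\eV(d,z^*)$ be such that $\partial_z\pi(z^*,v)$ is not parallel to $\nu$. Then $H_v$ contains points of $B$ arbitrarily close to $z^*$. Take a neighborhood of $(z^*,v)$ on which $a$ is a function of the type alone. It contains a point $(z,v)$ with $z\in B$, near which $a$ vanishes. Since the projection of $\Sigma_d$ on $\cV$ is open, $a$ vanishes near $(z^*,v)$.

By Assumption \ref{as:sort}(iii), at most one $v\in\eV(d,z^*)$ has $\partial_z\pi(z^*,v)$ parallel to $\nu$. Step 2 gives $z^*\in N$, a contradiction.
\end{proof}

\subsection{Proofs of Corollaries and Proposition \ref{prop:fail}}

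\begin{proof}[Proof of Corollary \ref{cor:causal}]
Given $V=v$, the treatments $D(z_i)$ equal $\pi(z_i,v)$, and $Y(D(z_1))$ has law $\kappa(\pi(z_1,v),v)$. The measure in (ii) is $\int_{\cV_d}\kappa(d,v)f(v)\,dv$. Both objects are unchanged by a relabeling. Under \eqref{eq:support}, $\pi(z_0,\cV)$ and $\pi(z_1,\cV)$ are disjoint. So every treatment level has an empty control set at $z_0$ or at $z_1$, and Theorem \ref{thm:scalar} applies. Since $\cZ$ is connected, the intermediate value theorem gives $\cV_d=\cV$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scalar}]
In case (a), $L(z,v)$ is spanned by $(1,v)$, so $v\mapsto L(z,v)$ is an injective immersion. In case (b), $\pi(z,\cdot)$ is an injective immersion on each interval, and $L$ is spanned by $\beta_s$ on interval $s$. Assumption \ref{as:sort} holds in both cases. Apply Theorem \ref{thm:scalar} as in the proof of Corollary \ref{cor:causal}.
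\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vector}]
Every interior type gives a regular pair, so Assumption \ref{as:reg} holds. Condition (R2) holds with $n=0$. Condition (R3) holds because $K\le1$. Apply Theorem \ref{thm:main}(i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fail}]
In both cases the type is $(S,T)$, as in Example \ref{ex:class}, with $T$ uniform on $[0,1]$ given $S$.

(i) Let $S$ be uniform on $\{1,2\}$, $\cZ=\R$, $D=T+SZ$ and $\kappa(d,s,t)=N(t,1)$. Let $h(d,z)\ge0$ be smooth and supported in $\{|d-\frac12|<\frac18,\ |z|<\frac18\}$, with $h(\frac12,0)>0$. Both regimes are present at every pair in its support. Let $\lambda$ be a signed measure with a bounded, compactly supported density, total mass zero and $\int y\,d\lambda=1$. For small $\epsilon>0$,
\[
\tilde\kappa(d,s,t)\equiv N(t,1)+(-1)^s\epsilon\,h\big(d,(d-t)/s\big)\,\lambda
\]
is a probability kernel. The kernel $\kappa$ satisfies Assumption \ref{as:rich} by Remark \ref{rem:rich}. So does $\tilde\kappa$, since adding multiples of one measure cannot make an infinite-dimensional span finite-dimensional. The two perturbations cancel in \eqref{eq:mix}, where both weights are $\frac12$. But $\mathrm{ASF}(\frac12)$ changes by $\frac\epsilon2\int h(\frac12,z)\,dz>0$.

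(ii) Let $S$ be uniform on $\{1,2,3\}$, $\cZ=\R\times(-\frac1{16},\frac1{16})$ and $D=T+Z_1+SZ_2$. Let $\vartheta_s$ be the angle of $s$ thirds of a full turn. In both structures, set
\[
P(Y(d)=1\mid S=s,T=t)=\tfrac12+\tfrac14\cos(d+\vartheta_s).
\]
Choose a smooth complex-valued function $g$, supported in $(\frac14,\frac34)$, with $\int e^{ix}g(x)\,dx=2$ and $\int e^{-ix}g(x)\,dx=0$. Put $h(d,z)\equiv\operatorname{Re}[e^{-iz_1}g(d-z_1)]$. Then $\int e^{ix}h(x,z)\,dx=1$ for every $z$.

In the first structure, the joint density of $(S,D)$ given $Z=z$ equals $\frac13$ on an interval that contains the support of $h(\cdot,z)$ in its interior. Add $\epsilon\sin(d+\vartheta_s)h(d,z)$ to it. For small $\epsilon\neq0$, the result is positive on the same interval. It gives regime $s$ the probability $\frac13+\epsilon\sin\vartheta_s$, which does not depend on $z$.

Define the second structure by these probabilities, and let $\tilde\pi(z,s,\cdot)$ be the corresponding conditional quantile function. It is smooth, has a positive derivative in $t$, and satisfies $\partial_z\tilde\pi=(1,s)+O(\epsilon)$ uniformly. Both structures therefore satisfy Assumption \ref{as:sort} and \eqref{eq:support}. Since
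\[
\sum_s\sin(d+\vartheta_s)=\sum_s\sin(d+\vartheta_s)\cos(d+\vartheta_s)=0,
\]
they generate the same distribution of $(Y,D)$ given $Z$. Their average structural functions differ by
\[
\frac\epsilon4\sum_s\sin\vartheta_s\cos(d+\vartheta_s)=-\frac{3\epsilon}{8}\sin d.\qedhere
\]
\end{proof}

\end{document}
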